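\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\BX}{\mathbb{X}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\PX}{P_{\scriptscriptstyle X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of Exactness and Strong Consistency
for Resampling Tests of the Regression Function of Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tam\'as and Cs\'aji proposed two resampling tests for the regression
function of binary classification. They proved that both have an exact
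type I error probability and that, given a consistent point estimator,
both almost surely accept a false hypothesis only finitely often. We
prove these results by one short argument, valid for every estimator.
It consists of a counting identity, an inequality in the plane and a
geometric series. It needs no theory of ranking functions and no law of
large numbers, and it also bounds the type II error for each sample
size. Separately, we show that the consistency assumption of the kernel
test is always satisfied if the regularization parameter is fixed.
\end{abstract}

\section{Introduction}

\IEEEPARstart{V}{alidating} a probabilistic model of binary labels is a
basic task of statistical learning \cite{DGL}. Such a model can be used
to simulate labels at the observed inputs, so it can be tested by asking
whether the real labels stand out among the simulated ones. This paper
is about how little is needed to prove that such tests work.

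Let $(X,Y)$ have an unknown distribution $P$, where $X$ takes values in a
measurable space $\BX$ and $Y\in\{-1,1\}$. Write
$f_*(x)\doteq\EE[\,Y\,|\,X=x\,]$ for the regression function, and fix a
measurable candidate $f:\BX\to[-1,1]$. The true and the hypothesized
conditional probabilities of label $1$ are $p_*\doteq(1+f_*)/2$ and
$p\doteq(1+f)/2$. We measure their discrepancy by
\begin{equation}
g\doteq(p-p_*)^2\in[0,1],\qquad \kappa\doteq\EE[\,g(X)\,].
\end{equation}

Tests that rank an observed statistic among simulated ones go back at
least to Dwass \cite{Dwass}; see Dufour \cite{Dufour} for random
tie-breaking. Cs\'aji and Tam\'as developed a framework of this kind for
classification \cite{CT19}. Tam\'as and Cs\'aji then combined it with
conditional kernel mean embeddings, and obtained the vector-valued kernel
test (VVKT) and the point estimation based test (PET). Their main results
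\cite[Theorems 3 and 4]{TC21} state that these tests are exact and
strongly consistent. Later, they derived exponential bounds for tests
built on empirical risk minimizers over classes of finite
pseudo-dimension, and on nearest neighbors \cite{TC23}.

The shortest earlier proof of the two theorems known to us is the one in
\cite{TC21}. It takes exactness from a lemma on abstract ranking
functions \cite{CT19}. For consistency it finds the almost sure limits of
the statistics from the strong law of large numbers (SLLN). This is done
once for VVKT, by a reverse triangle inequality, and once more for PET,
by a three-term expansion and the Cauchy--Schwarz inequality.

Our main contribution is a single, self-contained proof of both theorems
(Appendix~\ref{app:main}). It rests on a deterministic fact: whenever the
test accepts, the sample mean of $g$ is at most the sum of two estimation
errors. Hence the limit of the test statistic never has to be found.

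The gain is one of economy, as the ingredients are known. The idea that
an estimate cannot be close to two distant targets is that of
\cite{TC21}. The counting argument for exactness is Hoeffding's
\cite{H52}, see also \cite{HG}, and the exponential bound is an instance
of Chernoff's method \cite{Chernoff}. A supplementary result, which the
main proof does not use, removes the consistency assumption from the
theorem on VVKT.

\section{Conditional Kernel Mean Embeddings}

\subsection{Kernel Means of Binary Outputs}

We keep the basic assumptions of \cite{TC21} and their labels:
\begin{itemize}
\item[A0] The pairs $(X_i,Y_i)$, $i\geq 1$, are independent copies of
$(X,Y)$.
\item[A1] The output kernel is $l(y,y')=\BI(y=y')$.
\end{itemize}
Under A1, the functions $l(\cdot,1)$ and $l(\cdot,-1)$ form an
orthonormal basis of the reproducing kernel Hilbert space (RKHS) $\CG$ of
$l$. We thus identify $\CG$ with the Euclidean plane. The conditional
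kernel mean maps \cite{Song} of $f$ and $f_*$ become
\begin{equation}\label{eq:maps}
\mu_f=(p,\,1-p),\qquad \mu_*=(p_*,\,1-p_*).
\end{equation}
Norms without a subscript are Euclidean.

\subsection{Empirical Estimates}

An \emph{estimator} is any rule that assigns a map
$\widehat\mu_\CD:\BX\to\RR^2$ to each finite sample $\CD$, with
$\widehat\mu_\CD(x)$ jointly measurable in $(\CD,x)$.

PET uses $\widehat\mu_\CD=(\widehat p_\CD,1-\widehat p_\CD)$, where
$\widehat p_\CD$ is an estimate of the conditional probability of label
$1$.

VVKT uses regularized least squares \cite{Grun} with the kernel
$\Gamma=k\,\mathbf{Id}_\CG$, where $k$ is a measurable real kernel on
$\BX$ with RKHS $\CF$. The two coordinates are then fitted separately.
Each is the minimizer of
\begin{equation}\label{eq:ridge}
\sum_{i=1}^n\big(y_i-h(X_i)\big)^2+\lambda\norm{h}_\CF^2
\quad\text{over } h\in\CF,
\end{equation}
where $\lambda>0$, and $y_i=\BI(Y_i=1)$ or $y_i=\BI(Y_i=-1)$,
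respectively. For every response vector $\by\in\RR^n$, the values of the
minimizer at the inputs form the vector $S\by$, where
\begin{equation}\label{eq:S}
S\doteq K(K+\lambda I)^{-1},\qquad K_{i,j}\doteq k(X_i,X_j),
\end{equation}
see \cite{SS}. Formulas \eqref{eq:ridge} and \eqref{eq:S} play no part in
the main proof.

\section{Distribution-Free Hypothesis Tests}

\subsection{Resampling and Ranking}

The null hypothesis $H_0$ says that $f=f_*$ holds $\PX$-almost
everywhere, that is, $\kappa=0$. The alternative $H_1$ is $\kappa>0$.

Fix integers $m\geq2$ and $1\leq q\leq m$. Let $U_{i,j}$, for $i\geq1$
and $1\leq j<m$, be i.i.d.\ uniform on $(-1,1)$ and independent of the
data. Put $Y_{i,j}\doteq1$ if $U_{i,j}\leq f(X_i)$, and
$Y_{i,j}\doteq-1$ otherwise. With $Y_{i,0}\doteq Y_i$ we obtain the
samples
\begin{equation}
\CD_j\doteq\{(X_i,Y_{i,j})\}_{i=1}^n,\qquad j=0,\dots,m-1.
\end{equation}
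For $j\geq1$, sample $\CD_j$ is i.i.d.\ with regression function $f$.
Writing $\widehat\mu_j\doteq\widehat\mu_{\CD_j}$, the reference variables
are
\begin{equation}
Z_j\doteq\frac1n\sum_{i=1}^n\norm{\mu_f(X_i)-\widehat\mu_j(X_i)}^2 .
\end{equation}
Ties are broken by a uniform random permutation
$(\pi_0,\dots,\pi_{m-1})$ of $1,\dots,m$, independent of everything else.
With $\prec$ denoting the lexicographic order, the rank of the original
sample is
\begin{equation}
\CR_n\doteq1+\sum_{j=1}^{m-1}\BI\big((Z_j,\pi_j)\prec(Z_0,\pi_0)\big),
\end{equation}
and the test accepts $H_0$ when $\CR_n\leq q$.

\subsection{Exactness and Strong Consistency}

For $j\geq1$, variable $Z_j$ is the error of $\widehat\mu_j$ relative to
the map that generated its sample. The corresponding error of
$\widehat\mu_0$ is
\begin{equation}
Z_*\doteq\frac1n\sum_{i=1}^n\norm{\mu_*(X_i)-\widehat\mu_0(X_i)}^2 .
\end{equation}
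Consistency of the estimator, for data from $f_*$ and for data from $f$,
is therefore the following condition:
\begin{itemize}
\item[B] $\Delta_n\doteq Z_*+\max_{1\leq j<m}Z_j\to0$ almost surely.
\end{itemize}

\begin{remark}\label{rem:B}
For VVKT this is assumption B1 of \cite{TC21}. For PET it is their
assumption C1, since
$\norm{\mu_f-\widehat\mu}^2=2(p-\widehat p\,)^2$, and likewise for
$\mu_*$. In \cite{TC21} each assumption is displayed for one sample, and
the proofs apply it to the original as well as to the resampled data.
Condition B makes this explicit. The narrower reading, with one sample
only, is treated in Theorem~\ref{thm:ridge} and Section~\ref{sec:ex}.
\end{remark}

\begin{theorem}\label{thm:main}
Assume A0 and A1, and let the estimator be arbitrary. Under $H_0$, for
every $n$,
\begin{equation}\label{eq:exact}
\PP(\CR_n\leq q)=\frac qm .
\end{equation}
Under $H_1$, if $q<m$, then for every $n$,
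\begin{equation}\label{eq:finite}
\PP\big(\CR_n\leq q,\ \Delta_n\leq\kappa/4\big)\leq e^{-n\kappa/4},
\end{equation}
and if B holds as well, then
\begin{equation}\label{eq:limsup}
\PP\bigg(\bigcap_{N=1}^\infty\bigcup_{n=N}^\infty\{\CR_n\leq q\}\bigg)=0 .
\end{equation}
\end{theorem}

Applied to VVKT and PET, \eqref{eq:exact} and \eqref{eq:limsup} are
Theorems 3 and 4 of \cite{TC21}.\footnote{The arXiv text of \cite{TC21}
prints the inner union as $\bigcup_{n=1}^N$. Its discussion shows that
the limit superior in \eqref{eq:limsup} is meant. Independent sampling is
a standing assumption there, although A0 is not repeated in the second
half of its Theorem 4.} Neither boundedness nor universality of the input
kernel is required. Inequality \eqref{eq:finite} is a by-product of the
proof. It shows that the type II error probability is at most
$e^{-n\kappa/4}+\PP(\Delta_n>\kappa/4)$, so every tail bound for the
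estimator yields one for the test.

\subsection{Consistency of the Regularized Estimate}

The remaining assumption of \cite{TC21} concerns the input kernel:
\begin{itemize}
\item[A2] Kernel $k$ is measurable, bounded by $C_k$ and $C_0$-universal.
\end{itemize}
Universality is understood in the setting of \cite{Carmeli}: $\BX$ is a
locally compact, second countable Hausdorff space with its Borel
$\sigma$-field, and $\CF$ is a dense subspace of $C_0(\BX)$. While
Theorem~\ref{thm:main} does not need A2, this assumption can take the
place of B.

\begin{theorem}\label{thm:ridge}
Assume A0, A1 and A2. Consider VVKT with a fixed $\lambda>0$ or, more
generally, with deterministic $\lambda=\lambda_n$ such that
$\inf_n\lambda_n>0$ and $\lambda_n/n\to0$. Then B holds for every $P$ and
$f$. Under $H_1$, if $q<m$, we have \eqref{eq:limsup} and
\begin{equation}\label{eq:rate}
\PP(\CR_n\leq q)\leq\exp\big(-n\kappa/32+o(n)\big).
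\end{equation}
\end{theorem}

In particular, for fixed $\lambda$, Theorem 3 of \cite{TC21} stays true
with B1 deleted. The $o(n)$ term may depend on $P$, $f$, $k$, $m$ and
$(\lambda_n)$. The proof combines the Gaussian linearization used by Hsu,
Kakade and Zhang \cite{HKZ} with a standard truncation bound for the
effective dimension $\tr S$, cf.\ \cite{CDV}. A related regime was
studied for Gaussian process prediction by Seeger, Kakade and Foster
\cite{SKF}. We prove the two theorems in the appendix.

\section{Analytic Examples}\label{sec:ex}

Two examples show that, in general, consistency for just one of the two
distributions does not imply \eqref{eq:limsup}.

First, consider PET with an estimator that ignores the data and returns a
fixed function. If this function is $p_*$, then $Z_*=0$. If it is $p$,
then $Z_j=0$ for all $j$. In both cases all reference variables coincide,
so a false candidate is accepted with probability $q/m$ for every $n$.

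Second, consider VVKT with a Gaussian kernel, inputs uniform on $[-1,1]$,
$p_*\equiv1$ and $p\equiv3/4$. Matrix $K$ is almost surely invertible.
Choose $\lambda_n>0$ so small that the least eigenvalue of $K$ is below
$n\lambda_n$ with probability at most $2^{-n}$. Almost surely, the
operator norm of $I-S$ is then at most $1/n$ for all large $n$. So the
fitted values may be replaced by the label indicators when we compute
limits. By the SLLN, almost surely,
\begin{equation}
Z_*\to0,\qquad Z_0\to\tfrac18,\qquad
Z_j\to\tfrac34\cdot\tfrac18+\tfrac14\cdot\tfrac98=\tfrac38
\end{equation}
for $j\geq1$. The estimator is consistent on the original sample, yet
eventually $\CR_n=1$ and the false candidate is always accepted. This
also shows that the lower bound on $\lambda_n$ cannot simply be dropped
from Theorem~\ref{thm:ridge}.

\section{Conclusions}

We have given one elementary proof of the guarantees of VVKT and PET. Both
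of its halves take the expectation of a relation that holds for every
outcome: (1) exactly $q$ of the $m$ samples have rank at most $q$, which
gives exactness; and (2) acceptance forces the sample mean of $g$ to be
at most $\Delta_n$, which gives strong consistency. We have also shown
that VVKT with a fixed regularization parameter needs no consistency
assumption, and that its type II error probability decays exponentially.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{IEEEproof}
The $m$ pairs $(Z_j,\pi_j)$ are distinct, so exactly $q$ of them have
rank at most $q$. Under $H_0$ the samples are i.i.d.\ given the inputs,
and $\pi$ is uniform and independent of them. Thus the pairs are
exchangeable, and each of their ranks has the law of $\CR_n$. Taking
expectations gives $m\,\PP(\CR_n\leq q)=q$, which is \eqref{eq:exact}.

Now let $\kappa>0$ and $q<m$. By \eqref{eq:maps} and
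$\norm{a-b}^2\leq2\norm{a}^2+2\norm{b}^2$, at every point of $\BX$ we
have
\begin{equation*}
g=\tfrac12\norm{\mu_*-\mu_f}^2
\leq\norm{\mu_*-\widehat\mu_0}^2+\norm{\mu_f-\widehat\mu_0}^2 .
\end{equation*}
If the test accepts, then $Z_0\leq Z_j$ for some $j\geq1$, so averaging
over the inputs gives
\begin{equation}\label{eq:key}
\frac1n\sum_{i=1}^n g(X_i)\leq Z_*+Z_0\leq\Delta_n .
\end{equation}
Hence the indicator of $A_n\doteq\{\CR_n\leq q,\ \Delta_n\leq\kappa/4\}$
is at most $e^{n\kappa/4}\prod_{i=1}^n e^{-g(X_i)}$. Since the factors
are independent and $e^{-t}\leq1-t/2$ on $[0,1]$,
\begin{equation*}
\PP(A_n)\leq e^{n\kappa/4}(1-\kappa/2)^n\leq e^{-n\kappa/4},
\end{equation*}
which is \eqref{eq:finite}. These bounds have a finite sum, so almost
surely only finitely many $A_n$ occur. Under B, almost surely
$\Delta_n\leq\kappa/4$ for all large $n$, and \eqref{eq:limsup} follows.
\end{IEEEproof}

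If \eqref{eq:finite} is not wanted, one may instead stop at
\eqref{eq:key} and quote the SLLN: the left side tends to $\kappa$ and
the right side to $0$.

\section{Proof of Theorem \ref{thm:ridge}}\label{app:ridge}

\begin{IEEEproof}
Each of $nZ_*,nZ_1,\dots,nZ_{m-1}$ is a sum of two terms of the form
$\norm{\bu-S\by}^2$. Here $\bu=(u(X_i))_{i=1}^n$, where $u$ is one of
$p_*$, $1-p_*$, $p$, $1-p$. Given the inputs, the $y_i\in\{0,1\}$ are
independent with means $u(X_i)$. We claim that
\begin{equation}\label{eq:mgf}
\EE\exp\big(\tfrac12\norm{\bu-S\by}^2\big)=e^{o(n)} .
\end{equation}
This suffices. Indeed, if $\Delta_n>\delta>0$, then one of the $2m$ terms
exceeds $n\delta/4$, so Markov's inequality gives
$\PP(\Delta_n>\delta)\leq\exp(-n\delta/8+o(n))$. The Borel--Cantelli
lemma yields B, and hence \eqref{eq:limsup}. The choice
$\delta=\kappa/4$ and \eqref{eq:finite} yield \eqref{eq:rate}.

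To prove \eqref{eq:mgf}, put $\varepsilon\doteq\by-\bu$, so that
\begin{equation}\label{eq:split}
\tfrac12\norm{\bu-S\by}^2\leq\norm{\bu-S\bu}^2+\norm{S\varepsilon}^2 .
\end{equation}
Vector $S\bu$ is the fit \eqref{eq:ridge} to the responses $\bu$.
Therefore, for every $h\in\CF$,
\begin{equation}\label{eq:bias}
\norm{\bu-S\bu}^2\leq\sum_{i=1}^n(u-h)^2(X_i)+\lambda_n\norm{h}_\CF^2 .
\end{equation}

For the second term we use Hoeffding's lemma \cite{H63}: if a centered
variable $\xi$ takes values in an interval of length one, then
$\EE\,e^{t\xi}\leq e^{t^2/8}$ for all $t\in\RR$. Let $G$ be an
independent standard Gaussian vector in $\RR^n$, and let $\EE'$ denote
expectation given the inputs. Matrix $S$ is symmetric with eigenvalues
$s_i\in[0,1]$, hence
\begin{equation}\label{eq:noise}
\begin{aligned}
\EE' e^{\norm{S\varepsilon}^2}
&=\EE' e^{\sqrt2\,\langle SG,\varepsilon\rangle}
\leq\EE' e^{\norm{SG}^2/4}\\
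&=\prod_{i=1}^n(1-s_i^2/2)^{-1/2}\leq e^{\tr S},
\end{aligned}
\end{equation}
where the last step uses $-\log(1-t)\leq2t$ on $[0,1/2]$.

Next we bound the trace. The members of $\CF$ are continuous, so only the
zero function is orthogonal to $k(\cdot,x)$ for all $x$ in a countable
dense set. Thus $\CF$ has a countable orthonormal basis
$(\varphi_a)_{a\geq1}$, which we pad with zeros if it is finite. By
Parseval's identity, $k(x,x')=\sum_a\varphi_a(x)\varphi_a(x')$.
Consequently, $r_d\doteq\sum_{a>d}\varphi_a^2$ is at most $C_k$ and tends
to zero pointwise as $d\to\infty$.

Let $v_a\doteq(\varphi_a(X_i))_{i=1}^n$, so that $K=\sum_a v_av_a^\top$.
Let $\Pi$ be the orthogonal projection of $\RR^n$ onto
$\{v_1,\dots,v_d\}^\perp$, and put $c\doteq\inf_n\lambda_n$. In the
semidefinite order, $S\preceq I$ and $S\preceq K/c$, whence
\begin{equation}\label{eq:trace}
\begin{aligned}
\tr S&=\tr\big((I-\Pi)S\big)+\tr(\Pi S)\\
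&\leq d+\frac1c\sum_{a>d}\norm{\Pi v_a}^2
\leq d+\frac1c\sum_{i=1}^n r_d(X_i).
\end{aligned}
\end{equation}

Set $w\doteq(u-h)^2+r_d/c$. By \eqref{eq:split}--\eqref{eq:trace} and the
independence of the inputs,
\begin{equation*}
1\leq\EE\exp\big(\tfrac12\norm{\bu-S\by}^2\big)
\leq e^{\,d+\lambda_n\norm{h}_\CF^2}\,\big(\EE\,e^{w(X)}\big)^n .
\end{equation*}
For fixed $h$ and $d$ the first factor is $e^{o(n)}$. It remains to see
that $\EE\,e^{w(X)}$ can be made arbitrarily close to $1$.

Compactly supported continuous functions are dense in $L_2(\PX)$, and
clipping them to $[0,1]$ does not increase their distance from $u$. By A2
the clipped functions are uniform limits of members of $\CF$. So we can
choose $h\in\CF$ with $|u-h|\leq2$ and $\EE(u-h)^2(X)$ arbitrarily small.
Also, $\EE\,r_d(X)\to0$ by dominated convergence. Thus $\EE\,w(X)$ can be
made arbitrarily small while $0\leq w\leq M\doteq4+C_k/c$. Since
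$e^w\leq1+e^Mw$, this proves \eqref{eq:mgf}.
\end{IEEEproof}

\end{document}
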